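# When Does an Acceptance-to-Rejection Ratio of One Anneal? A Dichotomy for Hit-and-Run Falsification on Boxes

Claude

*Autonomous unpublished manuscript*

**Abstract—** In Simulated Annealing (SA) falsification, the temperature is adjusted so that about half of the candidates are accepted, while the convergence theorems assume that it tends to zero. We ask when this feedback actually cools. We treat Hit-and-Run proposals on a box in $\mathbb R^d$, a multiplicative temperature update with small fixed gain, and a possibly discontinuous, vector-valued robustness with a unique nondegenerate minimizer. Suppose the minimizer lies on a face of codimension $m$. The answer depends on an explicit number $a$ computed from the gradient there. If $a<1/2$, the temperature does not tend to zero, and reaching accuracy $\epsilon$ takes $\epsilon^{-(d+m)/2}$ simulations on average, up to logarithmic factors. This is the cost of uniform random testing. If $a>1/2$, SA converges almost surely, and the expected cost has exact order $\epsilon^{-(m+1)/2}$ for $m<d$ and $\log(1/\epsilon)$ for $m=d$. The second case can occur if and only if $m\ge4$.

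## I. INTRODUCTION

A safety property of a hybrid automaton can be tested by searching for an initial condition of least robustness [1], [2]. Abbas and Fainekos [1] extended Bélisle's convergence theorem for SA [3] to the discontinuous, lexicographically ordered objectives that arise in this way. Their condition C6 asks that the temperature tend to zero in probability. Their experiments adapt the temperature to keep acceptances and rejections in balance, and they regard this as compatible with C6 [1, Sec. VI]. Under such feedback, however, C6 is a property of the closed loop, which has to be proved or refuted.

Earlier work does not decide the matter. The convergence theorems of [1], [3], [4] allow random temperatures but require them to vanish. The finite-time guarantees of [5], and the bounds for convex problems in [6], [7], use temperatures chosen in advance. Kolonko and Tran [8] give convergence conditions for temperatures that depend on the state of the search. Steering the temperature by the acceptance rate is an established heuristic [9], [10], but we know of no theorem that says when it cools or what it costs.

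In this paper we answer both questions for Hit-and-Run on a box, a multiplicative update with small gain, and a unique nondegenerate minimizer. The only case left out of this setting is the borderline $a=1/2$, where $a$ is the number defined in (2). The expected number of simulations needed for accuracy $\epsilon$ is as follows.

| Case | C6 | Expected number of simulations |
|---|---|---|
| $a<1/2$ | fails | $\epsilon^{-(d+m)/2}$, up to logarithms |
| $a>1/2$, $m<d$ | holds | $\Theta(\epsilon^{-(m+1)/2})$ |
| $a>1/2$, $m=d$ | holds | $\Theta(\log(1/\epsilon))$ |

Every minimizer with $m\le3$ falls in the first row. The reason is geometric. Half of the candidates can be accepted at low temperature only if many chords are short, and this happens only where several facets meet.

Short chords near corners are a known feature of Hit-and-Run [11]. We also borrow two proof devices: rescaling an adaptive search to get a homogeneous Markov chain, as in Auger and Hansen [12], and Hajek's exponential drift method [13].

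**Notation.** Lebesgue measure is $\mu$, and $B_\delta(x)$ is the Euclidean ball. We write $t^\pm=\max(\pm t,0)$ and $\log_+t=(\log t)^+$. The letters $c,C$ denote positive constants that may change from line to line, and $f\asymp f'$ means $cf\le f'\le Cf$. In the theorems, constants may depend on the instance, the gain and the initial temperature. In the lemmas they depend only on the instance, unless we say otherwise.

## II. PROBLEM FORMULATION

### A. Robustness on a box

As in [1], the robustness of the trajectory from $x\in\mathcal D$ is a pair $V(x)=(k(x),r(x))\in\mathbb Z\times\mathbb R$, ordered lexicographically. Here $k$ is a distance between locations and $r$ is a continuous distance. Constant $k$ gives the scalar problem. Let $(k_*,r_*)$ be the minimum, and define the *gap*
$$v(x)=\begin{cases}\min\{r(x)-r_*,1\}&\text{if }k(x)=k_*,\\ 1&\text{otherwise.}\end{cases}$$

The following conditions are assumed throughout.

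- **A1.** $\mathcal D\subset\mathbb R^d$ is a compact box with nonempty interior, and $V$ is bounded and Borel measurable.
- **A2.** The minimum is attained at a point $x_*$, and $v$ is bounded away from $0$ outside each neighborhood of $x_*$.

Choose coordinates so that $x_*=0$ and $\mathcal D$ agrees near $0$ with $[0,\infty)^m\times\mathbb R^{d-m}$. Write $x=(x',w)$ accordingly.

- **A3.** Near $0$, $k=k_*$ and $r$ is $C^2$. Moreover $\nabla r(0)=(g,0)$ with $g_1,\dots,g_m>0$, and $\nabla_w^2r(0)$ is positive definite.

A3 is the usual second-order condition with strict complementarity. Away from $x_*$, the objective may have discontinuities, plateaus and any number of local minima.

Put $\rho(x)=g\cdot x'$ and $\mathcal D_\epsilon=\{v\le\epsilon\}$. Taylor's formula and A2 give
$$v(x)\asymp\rho(x)+\|w\|^2\ \text{ on }\mathcal D,\qquad \mu(\mathcal D_\epsilon)\asymp\epsilon^{(d+m)/2}\quad(0<\epsilon\le1).\tag{1}$$
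Uniform random testing therefore needs $\asymp\epsilon^{-(d+m)/2}$ simulations on average to find $\mathcal D_\epsilon$.

### B. The number $a$

Let $\xi_1,\dots,\xi_m$ be independent standard normal variables. Put $P=\sum g_i\xi_i^+$, $N=\sum g_i\xi_i^-$ and $s=\min(P,N)/\max(P,N)$. Define
$$a=a(g)=\mathbb E\,\varphi(s),\qquad \varphi(s)=2\int_0^1\frac{st}{st+1-t}\,dt,\tag{2}$$
with $a=0$ if $m=0$. The function $\varphi$ is increasing and concave, with $\varphi(0)=0$ and $\varphi(1)=1$.

Call a vector *mixed* if it has both a positive and a negative coordinate. Since $s=0$ unless $(\xi_1,\dots,\xi_m)$ is mixed, $a\le1-2^{1-m}$ for $m\ge1$.

## III. SIMULATED ANNEALING WITH ACCEPTANCE FEEDBACK

### A. The algorithm

The point $X_0$ is uniform on $\mathcal D$, and the initial temperature $\tau_0>0$ is arbitrary. Step $n+1$ uses fresh independent variables: a standard normal vector $\xi\in\mathbb R^d$, a uniform $U\in(0,1)$, and an exponential $H$ of mean one.

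The candidate $Y$ lies at fraction $U$ along the chord of $\mathcal D$ through $X_n$ in direction $\xi$. Its density $q(x,y)$ is a constant times $\|x-y\|^{1-d}$ divided by the length of the chord. Thus $q$ is symmetric, and
$$c\|x-y\|^{1-d}\le q(x,y)\le C\|x-y\|^{-d}.\tag{3}$$
In particular $q$ is bounded below.

Let $\Delta=k(Y)-k(X_n)$ if this is nonzero, and $\Delta=r(Y)-r(X_n)$ otherwise. The candidate is accepted when $\Delta\le\tau_nH$. This is the vector SA of [1]. Put $\sigma_{n+1}=1$ on acceptance and $\sigma_{n+1}=-1$ on rejection. With $\beta_n=1/\tau_n$ and a *gain* $\gamma\in(0,1]$, the temperature is updated by
$$\beta_{n+1}=\beta_ne^{\gamma\sigma_{n+1}}.\tag{4}$$
No update formula is given in [1]. Rule (4) is the multiplicative rule of [10] with target acceptance rate $1/2$. Up to an additive constant, $S_n=\gamma^{-1}\log\beta_n$ counts acceptances minus rejections.

Write $v_n=v(X_n)$ and $\rho_n=\rho(X_n)$. From the definition of $v$,
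$$v_{n+1}\le v_n+\tau_nH,\quad\text{and every candidate with }v(Y)<v_n\text{ is accepted.}\tag{5}$$
Hence $T_\epsilon=\min\{n:X_n\in\mathcal D_\epsilon\}$ is also the first time a point of $\mathcal D_\epsilon$ is simulated.

Each of the first $m$ coordinates is affine and nonnegative on the chord. So, with $\hat U=\min(U,1-U)$,
$$X_{n+1,i}\ge\hat UX_{n,i}\qquad(i\le m).\tag{6}$$

We will also use the following consequence of Taylor's formula.

**(E)** If $\mathbb ED\le-1$ and $\mathbb Ee^{\lambda_0|D|}\le C$, then $\mathbb Ee^{\lambda D}\le e^{-\lambda/2}$ for all $\lambda>0$ below a threshold depending only on $\lambda_0$ and $C$.

### B. The corner chain

At low temperature, $\beta_nX_n'$ resembles the following *corner chain* $(Z_t)$ on $(0,\infty)^m$. Let $\xi'$ be the first $m$ coordinates of $\xi$, and write $\rho(z)=g\cdot z$.

- If $\xi'$ is not mixed, the step is a rejection.
- Otherwise the chord of the orthant through $z$ in direction $\xi'$ is bounded. The point $y$ at fraction $U$ along it is accepted when $\rho(y)-\rho(z)\le H$.

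We again use $\sigma_t=\pm1$ for the decisions. The proposal density is symmetric, so the chain is reversible for the probability law $\pi(dz)\propto e^{-\rho(z)}dz$. For $m\le1$ it always rejects.

For $m\ge2$, put $\Xi=C_0\|\xi\|/\min_{i\le m}|\xi_i|$ with $C_0$ a large constant, and note that $\mathbb E\,\Xi^{1/2}<\infty$. If $\xi'$ is mixed, one of the first $m$ coordinates decreases in each direction along the chord. It follows that, for mixed $\xi'$,
$$\|Y-X_n\|\le\Xi\rho_n\ \text{ in the algorithm},\qquad \rho(y)\le\Xi\rho(z)\ \text{ in the corner chain}.\tag{7}$$
Inequality (6) holds for the corner chain too.

**Lemma 1:** Let $m\ge2$, and let
$$K_i=\Big\{y:\ 0.6\le g_iy_i\le0.7,\ \ \tfrac1{20m}\le g_jy_j\le\tfrac1{10m}\text{ for }j\ne i\Big\}.$$

(a) For every $z$ there is an $i$ such that the proposal density from $z$ is at least $c\rho(z)^{-m}$ on $\rho(z)K_i$.

(b) From every $z$, the probability of a downhill move is at most $1/2-c$.

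(c) Under $\pi$, the acceptance probability is $a$.

*Proof:* (a) By scaling, take $\rho(z)=1$. Choose distinct indices $i$ and $j$ with $g_iz_i\le1/2$ and $g_jz_j\ge1/m$. For $y\in K_i$ we have $y_i-z_i\ge c$, $z_j-y_j\ge c$ and $\|y-z\|\le C$. So the chord through $z$ and $y$ has length at most $C$.

(b) Put $M_\pm=\max_i\xi_i^\pm/z_i$. The fraction of the chord lying ahead of $z$ is $F(\xi')=M_+/(M_++M_-)$. This function is nondecreasing in each coordinate and has mean $1/2$. The downhill probability is $2\mathbb E[F(\xi');\,g\cdot\xi'<0]$.

Let $\xi^*$ be the reflection of $\xi'$ in $g^\perp$. Then $\mathbb E[F(\xi')+F(\xi^*);\,g\cdot\xi'<0]=1/2$, so the downhill probability equals
$$\tfrac12-\mathbb E[F(\xi^*)-F(\xi');\ g\cdot\xi'<0].$$
On this event $\xi^*\ge\xi'$ coordinatewise, so the integrand is nonnegative. It equals $1$ for $\xi'$ in a fixed neighborhood of $-g$.

(c) Under $\pi$ and given $\xi'$, the distances from $z$ to the two ends of the chord, in units of $\xi'$, are independent exponentials of rates $N$ and $P$. The expected downhill fraction is thus $\mathbb E[sH_1/(sH_1+H_2)\mid s]$, with $H_1,H_2$ independent standard exponentials. This equals $\varphi(s)/2$, because $H_1/(H_1+H_2)$ is uniform. By reversibility, accepted uphill moves are as likely as downhill moves. ∎

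By part (a), we may enlarge the probability space so that each step is a *reset* with a fixed probability $c_0>0$, independently of the past. A reset moves $z$ to a uniform point of $\rho(z)K_i$. It multiplies $\rho$ by at most $0.8$, and it leaves $\rho(y)/\min_jy_j$ bounded by a constant.

Assume from now on that $a\ne1/2$. Put $\chi=1$ if $a<1/2$ and $\chi=-1$ if $a>1/2$. Define
$$h(z)=\log_+\big(\rho(z)^{-\chi}\big)\quad(m\ge2),\qquad h=0\quad(m\le1).$$
The next lemma says that, after correction by $h$, the balance of acceptances and rejections has its equilibrium sign from every starting point.

**Lemma 2:** There are $A\ge1$ and an integer $L$ such that, for all $z$,
$$D:=\chi\sum_{t=1}^L\sigma_t+A\big(h(Z_L)-h(z)\big)\quad\text{satisfies}\quad\mathbb E_zD\le-4.$$

Fix these $A$ and $L$. With $C$ large, put
$$\Omega=L+A\sum_{t=1}^L\Big(1+\log\frac{C\,\Xi_t(1+H_t)}{\hat U_t}\Big),$$
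taking $\Xi_t=1$ if $m\le1$. The law of $\Omega$ does not depend on the state or on $\gamma$, and it has a finite exponential moment.

**Lemma 3:** There is $\delta\in(0,1)$ with the following property. Start the algorithm at an interior point, with $v_0,\tau_0,\gamma\le\delta$. Then there are an event $\mathcal G$ and a random variable $\tilde D$ such that:

- $|\tilde D|\le\Omega$, $\mathbb E\tilde D\le-2$, and $\tilde D=\Omega$ off $\mathcal G$;
- on $\mathcal G$, every accepted step among the first $L$ has mixed $\xi'$, and
$$\chi(S_L-S_0)+A\big(h(\beta_LX_L')-h(\beta_0X_0')\big)\le\tilde D.$$

### C. Proof of Lemma 2

For $m\le1$, take $A=1$ and $L=4$. Let $m\ge2$.

The *free chain* is the variant of the corner chain that accepts every candidate on a bounded chord. It is scale invariant and reversible for $\mu$. The corner chain and the free chain act as self-adjoint contractions on $L^2(\pi)$ and $L^2(\mu)$ respectively. Both stay put with probability at least $2^{1-m}$, so their powers converge strongly to the projections onto their fixed functions.

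A fixed function has zero Dirichlet form. It therefore takes equal values at almost every pair of points with mixed difference. Any two points have an open set of common partners of this kind, so the function is constant. In $L^2(\mu)$ it must be zero.

*Step 1: there are $L_1$ and $M$ such that*
$$\mathbb E_zh(Z_{L_1})\le h(z)-1\quad\text{whenever }h(z)>M.\tag{8}$$

By (6) and (7), a step of either chain changes $\log\rho$ by at most $\log(\Xi/\hat U)$ in absolute value. This justifies the limits below, uniformly in $z$.

If $\chi=-1$, a step raises $\log\rho$ by at most $H/\rho$, and a reset lowers it by at least $\log1.25$. Choose $L_1$ with $L_1c_0\log1.25\ge2$ and let $\rho(z)\to\infty$.

If $\chi=1$, first start the free chain uniformly on $K_i$. Its density stays below $1/\mu(K_i)$, so $\mathbb E\log_+(1/\rho(Z_t))\le C$ for all $t$. Also $\Pr[\rho(Z_t)\le K]\to0$ for every $K$, by the convergence in $L^2(\mu)$. Hence $\mathbb E\log\rho(Z_t)$ is bounded below and tends to infinity.

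Now start the free chain at any $z$. By Wald's identity, its expected loss in $\log\rho$ before the first reset is at most $c_0^{-1}\mathbb E\log(1/\hat U)$. Scale invariance then gives an $L_1$ with $\mathbb E_z\log(\rho(Z_{L_1})/\rho(z))\ge2$ for all $z$. As $\rho(z)\to0$, (7) shows that the two chains agree for $L_1$ steps with probability tending to one. This proves (8).

Applying (E) to (8), we obtain $\lambda>0$ such that
$$\sup_t\mathbb E_ze^{\lambda h(Z_t)}\le C\quad\text{whenever }h(z)\le M.\tag{9}$$

*Step 2: there is $c_1\in(0,1]$ such that*
$$\mathbb E_z\,\chi\sum_{t=1}^n\sigma_t\le-c_1n+C\quad\text{for all }n,\text{ whenever }h(z)\le M.\tag{10}$$

Let $K$ be large, and let $\zeta$ be the first entry time into $\{1/K\le\rho\le K\}$.

From this set, the time of the first reset and the value of $\log\rho$ just before it are uniformly tight. So, up to an arbitrarily small error, the reset occurs in bounded time and produces a density that is bounded relative to $\pi$. Convergence in $L^2(\pi)$ and Lemma 1(c) now give $\mathbb E\sigma_t\to2a-1$, uniformly over starting points in the set. The steps after $\zeta$ therefore contribute at most $-|a-\frac12|\,\mathbb E(n-\zeta)^++C_K$ to (10).

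At a time $t<\zeta$, either $h(Z_t)>\log K$ or $\rho(Z_t)^\chi>K$. The first event has probability at most $CK^{-\lambda}$ by (9). Consider the second.

If $\chi=-1$, then $\rho(Z_t)<1/K$. By (7) the acceptance probability is at least $1-2^{1-m}-o(1)\ge a-o(1)$ as $K\to\infty$.

If $\chi=1$, then $\rho(Z_t)>K$. Given $\eta>0$, choose $t_0$ so that $t_0$ consecutive steps contain a reset with probability at least $1-\eta$. Each step after a reset multiplies $\rho(z)/\min_iz_i$ by at most $\Xi/\hat U$. Hence, for large $K$ and all $t\ge t_0$,
$$\Pr\big[\rho(Z_t)>K,\ \min_iZ_{t,i}<\sqrt K\big]\le2\eta.$$
If $\min_iz_i\ge\sqrt K$, every chord through $z$ has length at least $\sqrt K$. An accepted uphill move then has probability at most
$$\mathbb E\min\Big\{1,\frac{\|\xi'\|}{\sqrt K\,|g\cdot\xi'|}\Big\}=o(1).$$
By Lemma 1(b), the acceptance probability is at most $1/2-c+o(1)$.

In both cases there is $c>0$, independent of $\eta$, such that for large $K$ and all but boundedly many $t$,
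$$\mathbb E[\chi\sigma_{t+1};\,t<\zeta]\le-c\Pr[t<\zeta]+5\eta.$$
Summing over $t$ and taking $\eta$ small proves (10).

*Step 3.* Let $z$ be arbitrary and let $L$ be a multiple of $L_1$. Let $\zeta'$ be the first multiple of $L_1$ at which $h\le M$, or $L$ if that comes first. By (8) and optional stopping,
$$\mathbb E\zeta'\le L_1\big(h(z)-\mathbb Eh(Z_{\zeta'})\big).$$
By (9), $\mathbb Eh(Z_L)\le\mathbb Eh(Z_{\zeta'})+C$. By (10), $\mathbb E\,\chi\sum_{t\le L}\sigma_t\le2\mathbb E\zeta'-c_1L+C$. With $A=2L_1$, these give $\mathbb E_zD\le-c_1L+C$. Take $L$ large. ∎

### D. Proof of Lemma 3

Run the corner chain from $\beta_0X_0'$ with the same $(\xi,U,H)$ as the algorithm. Let $\mathcal G$ be the event that, for all $t\le L$, the two make the same decisions and $Z_t=\beta_0X_t'$. We show that $\Pr[\mathcal G]\to1$ as $\delta\to0$, uniformly in the initial state.

Fix $\eta>0$. Outside an event of probability $\eta$, the variables $H_t$ for $t\le L$ are bounded by a constant. If $m\ge2$, the same can be required of $\Xi_t$ and $\|\xi_t\|/|g\cdot\xi_t'|$. Then $X_t=o(1)$ by (5), and $\beta_t/\beta_0=1+o(1)$. Suppose the processes agree up to time $t$.

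If $\xi'$ is not mixed, the chord in $\mathcal D$ has length at least $c$. The candidate lies outside $B_\eta(0)$ with probability $1-O(\eta)$. For small $\delta$ it is then rejected, by A2 and (5).

If $\xi'$ is mixed, the chord has length $o(1)$ by (7), so the two candidates correspond exactly. By A3,
$$\beta_t\Delta=(1+o(1))\big(\rho(y)-\rho(Z_t)\big).$$
The probability that $H$ lies between $u$ and $(1+o(1))u$ is $o(1)$, uniformly in $u$. So the decisions agree with probability $1-o(1)$. Since $\eta$ was arbitrary, the claim follows.

Set $\tilde D=D+A\gamma L$ on $\mathcal G$ and $\tilde D=\Omega$ elsewhere. The pathwise statements follow from (6), (7) and $|\log(\beta_L/\beta_0)|\le\gamma L$. Finally,
$$\mathbb E\tilde D\le-4+A\gamma L+2\mathbb E[\Omega;\mathcal G^c]\le-2$$
for small $\delta$. ∎

## IV. WHEN THE FEEDBACK DOES NOT COOL

**Theorem 1:** Assume A1–A3 and $a<1/2$. There is $\gamma_0>0$ such that the following hold for every $\gamma\le\gamma_0$ and every $\tau_0$.

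(a) $\sup_n\mathbb E\beta_n^d<\infty$. In particular, C6 fails.

(b) There is $\delta_0>0$ such that, for all $n$ and all Borel sets $F\subset B_{\delta_0}(x_*)$ with $0<\mu(F)\le1/2$,
$$\Pr[X_n\in F]\le C\mu(F)\log^{d+2}(1/\mu(F)).$$
In particular, $V(X_n)$ does not converge in probability to the minimum.

(c) For small $\epsilon$,
$$\frac{c\,\epsilon^{-(d+m)/2}}{\log^{d+2}(1/\epsilon)}\le\mathbb ET_\epsilon\le C\epsilon^{-(d+m)/2}.$$

The proof uses the potential
$$\Phi=S^++A\,h\big(\max(\beta,1)\,x'\big)+B\min(v/\delta,1),$$
where $\delta$ comes from Lemma 3. Write $\Phi_n$ for its value at time $n$.

**Lemma 4:** There are $B,\beta_\dagger,\lambda>0$ and $\vartheta<1$, with $\lambda A<1$, such that for every $\gamma\le\delta$ and every initial state,
$$\mathbb Ee^{\lambda\Phi_L}\le\vartheta e^{\lambda\Phi_0}+b\,\mathbf 1\{\beta_0<\beta_\dagger\}.$$
Only the constant $b$ depends on $\gamma$.

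### A. Proof of Lemma 4

By (6), the first two terms of $\Phi$ together increase by at most $\Omega$ in $L$ steps. We choose $B$ first and then $\beta_\dagger\ge e^L/\delta$.

*Case $\beta_0\ge\beta_\dagger$ and $v_0>\delta$.* The third term cannot increase. By (3) and (5), for large $\beta_\dagger$ we have $v_L\le\delta/2$ with probability at least $c\mu(\mathcal D_{\delta/4})$. The increment of $\Phi$ is at most $\Omega-\frac B2\mathbf 1\{v_L\le\delta/2\}$. Choose $B$ so that this has mean at most $-1$.

*Case $\beta_0\ge\beta_\dagger$ and $v_0\le\delta$.* By Lemma 3 and (5), the increment is at most
$$\tilde D+B\min\Big\{1,\ \delta^{-1}e^L\tau_0\sum_{t\le L}H_t\Big\}.$$
For large $\beta_\dagger$ this has mean at most $-1$.

In both cases the bounding variable is at most $\Omega+B$ in absolute value, so (E) applies.

*Case $\beta_0<\beta_\dagger$.* Since $V$ is bounded, step $L$ moves into a fixed closed ball in the interior of $\mathcal D$ with probability at least some $p>0$, independent of $\gamma$. In that event $\Phi_L\le\gamma^{-1}\log\beta_\dagger+C$. Hence
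$$\mathbb Ee^{\lambda\Phi_L}\le b+e^{\lambda\Phi_0}\big(\mathbb Ee^{\lambda(\Omega+B)}-p\big).$$
The last factor is at most $1-p/2$ for small $\lambda$. ∎

### B. Proof of Theorem 1

(a) Take $\gamma_0=\min(\delta,\lambda/d)$. Since $X_0$ is uniform and $\lambda A<1$, we have $\mathbb Ee^{\lambda\Phi_0}<\infty$. Lemma 4 gives $\sup_j\mathbb Ee^{\lambda\Phi_{jL}}<\infty$. The claim follows because $\beta^d\le e^{\lambda\Phi}$ and $\beta$ changes by a bounded factor in $L$ steps.

(b) Choose $\delta_0$ small, so that $k$ is constant and $r$ is Lipschitz on $B_{3\delta_0}(0)\cap\mathcal D$. For an integer $\Lambda\ge1$, put
$$\ell(\beta)=\frac{\delta_0}{\Lambda\max(\beta,1)}.$$
Call step $n+1$ *long* if $\|X_{n+1}-X_n\|\ge\ell(\beta_n)$. Count the initialization as a long step at time $0$.

We first show that long steps are frequent. When $\beta<\beta_\dagger$, the next step is long with probability at least some $p'>0$, independent of $\Lambda$. Put $\Psi=e^{\lambda\Phi}+2b/p'$. Lemma 4 and $e^{\lambda\Phi}\ge1$ give $\vartheta'<1$ such that, from every state,
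$$\mathbb E[\Psi_L;\ \text{none of the steps }1,\dots,L\text{ is long}]\le\vartheta'\Psi_0.$$
Since $\sup_j\mathbb E\Psi_{jL}<\infty$, any $\Lambda$ consecutive steps contain a long one, except with probability $Ce^{-c\Lambda}$.

Next we show that short steps cannot concentrate the density much. Fix a time $u$ and condition on the history before step $u$. Let $f_{t,j}$ be the density of $X_{u+t}$ restricted to the following event:

- step $u$ is long and the next $t$ steps are not;
- exactly $j$ of these $t$ steps are accepted;
- $X_u,\dots,X_{u+t}\in B_{2\delta_0}(0)$.

On this event $\beta_{u+t}$ has a known value $b_{t,j}$, and $b_{t,j}=e^{2\gamma}b_{t,j-1}$. Put $M_t=\max_j\|f_{t,j}\|_\infty$. By (3), $M_0\le C\Lambda^d\max(\beta_{u-1},1)^d$. For $u=0$ we simply have $M_0\le C$.

Fix $y\in B_{2\delta_0}(0)\cap\mathcal D$. Let $\ell=\ell(b_{t,j-1})$ and $\omega=\int_{B_\ell(y)}q(y,x)\,dx$. By the symmetry of $q$, accepted steps contribute at most $\omega M_t$ to $f_{t+1,j}(y)$.

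At inverse temperature $b_{t,j}$, a candidate within distance $\ell$ of $y$ is accepted with probability at least $1-Cb_{t,j}\ell\ge1-C/\Lambda$. So rejections contribute at most $(1-\omega+C/\Lambda)M_t$. Adding the two contributions gives $M_{t+1}\le(1+C/\Lambda)M_t$, and hence $M_t\le CM_0$ for $t\le\Lambda$.

Suppose $X_n\in F$ and the last long step occurred at a time $u>n-\Lambda$. Then $X_u,\dots,X_n\in B_{2\delta_0}(0)$. Summing over the at most $\Lambda^2$ pairs $(u,j)$ and using (a), we get
$$\Pr[X_n\in F]\le C\Lambda^{d+2}\mu(F)+Ce^{-c\Lambda}.$$
Take $\Lambda=\lceil C\log(1/\mu(F))\rceil$.

(c) Each candidate lies in $\mathcal D_\epsilon$ with conditional probability at least $c\mu(\mathcal D_\epsilon)$, which gives the upper bound. For the lower bound, apply (b) and (1) to $\Pr[T_\epsilon<n]\le\sum_{t<n}\Pr[X_t\in\mathcal D_\epsilon]$. ∎

## V. WHEN THE FEEDBACK COOLS

**Theorem 2:** Assume A1–A3 and $a>1/2$. There is $\gamma_0>0$ such that, for every $\gamma\le\gamma_0$ and every $\tau_0$, almost surely $\tau_n\to0$ and $X_n\to x_*$. Moreover, as $\epsilon\to0$,
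$$\mathbb ET_\epsilon\asymp\begin{cases}\epsilon^{-(m+1)/2}&\text{if }m<d,\\ \log(1/\epsilon)&\text{if }m=d.\end{cases}$$

Here necessarily $m\ge2$. When $m<d$, progress along the face comes from rare moves nearly parallel to it. These moves also throw the state away from the face, which can raise the temperature. To isolate them, call step $n+1$ a *jump* if
$$\|X_{n+1}-X_n\|>\Xi(\rho_n+\tau_nH).$$

**Lemma 5:** Condition on the past at time $n$, with $\tau_n\le1$. Drop the index $n$ and put $\hat v=v+\tau H$.

(a) $\Pr[v_{n+1}\le0.9v]\ge cv^{(m+1)/2}$. If $m=d$, this probability is at least $c$.

(b) If $m=d$, there are no jumps. If $m<d$, there is $\delta_1>0$ such that, for all $b>0$,
$$\Pr[\text{jump}]\le C(v+\tau)^{(m+1)/2},$$
$$\Pr[\text{jump},\ \hat v\le\delta_1,\ \|w_{n+1}\|\le b]\le Cb\,(v+\tau)^{m/2}.$$

(c) If $m<d$, then $\mathbb E\rho_{n+1}^{1/2}\le(1-c)\rho^{1/2}+C\tau^{1/2}+Cv^{(m+2)/2}$.

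Now put $R=S-A\log_+(\beta\rho)$. Then
$$\tau\le e^{-\gamma R},\qquad R\ge(1-A\gamma)S-C\ \text{ when }S\ge0.\tag{11}$$
Cooling and descent are measured together by one function $W$:

- If $m<d$, let $W=R^{-2}+v^{m+1}$ and $\kappa=3/2$, with $W=\infty$ when $R\le0$.
- If $m=d$, let $W=e^{-\lambda R}+v$ and $\kappa=1$, where $\lambda\in(0,\gamma)$ is small.

**Lemma 6:** For every sufficiently small $\gamma$ there are $w_\dagger,c>0$, which may depend on $\gamma$, such that
$$\mathbb EW_L\le W_0-cW_0^\kappa\quad\text{whenever }W_0\le w_\dagger.$$

### A. Proof of Lemma 5

(a) By (1), $\mathcal D_{0.9v}$ has volume at least $cv^{(d+m)/2}$ and lies within distance $C\sqrt v$ of $X_n$. The first claim follows from (3) and (5).

For small $v$, Lemma 1(a) gives more. The event $\|\xi\|\le2\|\xi'\|$ has positive probability and is independent of the direction of $\xi'$. So, with probability at least $c$,
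$$\rho(Y)\le0.8\rho\quad\text{and}\quad\|Y-X_n\|\le C\rho.\tag{12}$$
Such a candidate has $\Delta\le-0.2\rho+C\sqrt v\,\rho<0$ and is accepted. If $m=d$, then $v(x)/\rho(x)\to1$ as $x\to0$, which gives the second claim for small $v$. For other $v$ it follows from the first.

(b) If $m=d$, then $v(x)\asymp\rho(x)\asymp\|x\|$. So (5) excludes jumps when $C_0$ is large.

Let $m<d$ and condition on $H$. Suppose $\hat v\le\delta_1$ with $\delta_1$ small. Then $X_n$ and any accepted candidate lie within $C\sqrt{\hat v}$ of $0$, where $\nabla r=(g,0)+O(\sqrt{\hat v})$.

By (7), a jump requires that $\xi'$ is not mixed. Orient the unit direction $u=(u',u_w)$ so that $u'$ is positive, and write $Y=X_n+tu$. If $t<0$, then $|t|\le\Xi\rho$. If $t>0$, acceptance requires
$$t\big(g\cdot u'-C\sqrt{\hat v}\big)\le\tau H.$$
This forces $t\le\Xi\tau H$, unless $g\cdot u'\le2C\sqrt{\hat v}$.

A jump therefore needs $\|u'\|\le C\sqrt{\hat v}$, which has probability at most $C\hat v^{m/2}$. For such a direction the chord has length at least $c$, and $\|u_w\|\ge1/2$. Acceptance confines $t$ to an interval of length $C\sqrt{\hat v}$. The condition $\|w(Y)\|\le b$ confines it to an interval of length $4b$.

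The two conditional probabilities are thus at most $C\hat v^{(m+1)/2}$ and $Cb\,\hat v^{m/2}$. The first bound holds trivially when $\hat v>\delta_1$. Now average over $H$.

(c) We always have $\rho_{n+1}\le C\hat v$. So jumps and the event $\hat v>\delta_1$ together contribute at most $C\,\mathbb E\hat v^{(m+2)/2}$.

Otherwise $\rho_{n+1}-\rho\le\tau H+C\sqrt{\delta_1}\,\Xi(\rho+\tau H)$, and hence
$$\rho_{n+1}^{1/2}\le\rho^{1/2}\big(1+C\delta_1^{1/4}\Xi^{1/2}\big)+C(\Xi\tau H)^{1/2}.$$
Given any $H$ with $\hat v\le\delta_1$, the move (12) has probability at least $c$. For small $\delta_1$ it outweighs the term $C\delta_1^{1/4}\mathbb E\,\Xi^{1/2}$. ∎

### B. Proof of Lemma 6

Take $\gamma\le\delta$, and take $w_\dagger$ small enough for Lemma 3 to apply. A step that is not a jump raises $\log_+(\beta\rho)$ by at most $1+\log(C\Xi(1+H))$. There are no jumps on $\mathcal G$, by (7). Consequently $R_L\ge R_0-\tilde D$ if no jump occurs, and $\tilde D\ge0$ if one does.

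If $m=d$, then (E), Lemma 5(a) and (5) give
$$\mathbb EW_L\le e^{-\lambda/2}e^{-\lambda R_0}+(1-c)v_0+Ce^{-\gamma R_0}.$$
Since $\lambda<\gamma$, the last term is negligible for small $w_\dagger$.

Let $m<d$, and put $G=v_0^{(m+1)/2}$. By Lemma 5(b) and (5), a jump occurs within $L$ steps with probability at most $C(G+\tau_0)$. For small $\gamma$ and large $R_0$, (11) gives $R_L\ge(1-2A\gamma)R_0\ge R_0/2$ in every case. Therefore
$$R_L^{-2}\le R_0^{-2}+2\tilde DR_0^{-3}+C\tilde D^2R_0^{-4}+C\gamma R_0^{-2}\,\mathbf 1\{\text{a jump occurs}\}.$$
Lemma 5(a) and (5) give $\mathbb Ev_L^{m+1}\le G^2-cG^3+C\tau_0$. Adding these bounds,
$$\mathbb EW_L-W_0\le-4R_0^{-3}-cG^3+C\gamma R_0^{-2}G+CR_0^{-4}+Ce^{-\gamma R_0},$$
with constants independent of $\gamma$. Since $R_0^{-2}G\le R_0^{-3}+G^3$, it suffices to choose first $\gamma$ and then $w_\dagger$ small. ∎

### C. Proof of Theorem 2

*Convergence and upper bounds.* A *trial* starts when $W\le w_\dagger/2$. It is inspected every $L$ steps, and it *fails* at the first inspection with $W>w_\dagger$. By Lemma 6, the inspected values of $W$, stopped at failure, form a nonnegative supermartingale. So each trial fails with conditional probability at most $1/2$.

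The expected wait for each trial is bounded. To see this, fix a large $\beta^\sharp$. If $\beta\ge\beta^\sharp$, then (3), (5) and (11) show that $W\le w_\dagger/2$ after one step, with probability at least $c$. Below $\beta^\sharp$, the $\pm1$ walk $S$ moves up with probability at least $c$. For small $\beta$ it moves up with probability at least $3/4$, since $V$ is bounded. So $\beta$ reaches $\beta^\sharp$ in bounded expected time from any initial value that is bounded below. This is the case both at time $0$ and at a failure.

Almost surely, then, some trial never fails. In that trial $\sum W^\kappa<\infty$ along the inspections, so $\sum_n\tau_n<\infty$ by (11). Together with (5), this gives $v_n\to0$.

Put $\theta=\epsilon^{m+1}$ if $m<d$, and $\theta=\epsilon$ if $m=d$. Then $W\le\theta$ implies $v\le\epsilon$. Let $f(0)=0$ and $f'(y)=\max(y,\theta)^{-\kappa}$. This function is increasing and concave, so Lemma 6 gives
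$$\mathbb Ef(W_L)\le f(W_0)-c\qquad(\theta<W_0\le w_\dagger).$$
A trial thus fails or reaches $\mathcal D_\epsilon$ in expected time at most $Cf(w_\dagger)$. This is $O(\epsilon^{-(m+1)/2})$ if $m<d$, and $O(\log(1/\epsilon))$ if $m=d$. The expected number of trials is at most two.

*Lower bound for $m=d$.* By (1) and (6),
$$\sum_{t\le T_\epsilon}\log(1/\hat U_t)\ge\log(c\rho_0/\epsilon).$$
Wald's identity gives $\mathbb ET_\epsilon\ge c\log(1/\epsilon)$ for small $\epsilon$.

*Lower bound for $m<d$.* Put $\alpha=1/(m+1)$ and $b_n=n^{-3\alpha/2}$, and let $n_0$ be large. Start a trial from a state with $W\le n_0^{-2}$ and $\|w\|\ge b_{n_0}$, and relabel its starting time as $n_0$. Such states exist by (1), since $b_{n_0}=o(n_0^{-\alpha})$. The constants in the estimates below do not depend on $n_0$.

The trial fails with probability $O(n_0^{-2})$. For a quantity at time $n$, let $\bar{\mathbb E}$ denote expectation restricted to the event of no failure by time $n$. Lemma 6 and Jensen's inequality show that $y_j=\bar{\mathbb E}W_{n_0+jL}$ satisfies $y_{j+1}\le y_j-cy_j^{3/2}$. Hence $y_j\le C(n_0+jL)^{-2}$. By (5) and (11),
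$$\bar{\mathbb E}\big[v_n^{m+1}+\tau_n^{1/2}\big]\le Cn^{-2}\qquad(n\ge n_0).\tag{13}$$

We first bound the movement between jumps. Lemma 5(c), (13) and Jensen's inequality give
$$\bar{\mathbb E}\rho_n^{1/2}\le C(1-c)^{n-n_0}n_0^{-\alpha}+Cn^{-1-\alpha}.$$
Let $\Gamma_n$ be the total length of the steps of the trial, from time $n$ on, that are not jumps. By subadditivity of the square root,
$$\mathbb E\Gamma_n^{1/2}\le C\sum_{t\ge n}\bar{\mathbb E}\big[\rho_t^{1/2}+\tau_t^{1/2}\big]\le Cn^{-\alpha}.$$
Thus $\Pr[\Gamma_n>b_{2n}/2]\le Cn^{-\alpha/4}$. Summing over $n=2^jn_0$ shows that, with probability $1-O(n_0^{-\alpha/4})$, we have $\Gamma_n\le b_n/2$ for all $n\ge n_0$.

We next bound where the jumps land. Choose $C_1$ so that $\|w\|>C_1\sqrt\epsilon$ implies $v>\epsilon$. Call a jump from time $n$ *lucky* if $\|w_{n+1}\|\le b_n+C_1\sqrt\epsilon$. By Lemma 5(b) and (13), the probability that the trial has a lucky jump before time $n_1$ is at most
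$$C\sum_{n=n_0}^{n_1}\Big[(b_n+\sqrt\epsilon)\,n^{\alpha-1}+n^{-2}\Big]\le Cn_0^{-\alpha/2}+C\sqrt\epsilon\,n_1^\alpha.$$
The term $n^{-2}$ accounts for the event $\hat v>\delta_1$.

Fix $n_0$ large, and take $n_1=\lfloor c\,\epsilon^{-(m+1)/2}\rfloor$ with $c$ small. With probability at least $1/2$, the trial never fails, $\Gamma_n\le b_n/2$ for all $n$, and no lucky jump occurs before $n_1$. On this event, $\|w\|\ge b_{n_0}/2$ until the first jump, and $\|w\|>C_1\sqrt\epsilon$ from then until time $n_1$. So for small $\epsilon$ the trial avoids $\mathcal D_\epsilon$ up to time $n_1$.

Finally, every candidate has positive acceptance probability. The algorithm therefore reaches a starting state of the required kind at some fixed time with positive probability. The probability of visiting $\mathcal D_\epsilon$ before that time tends to $0$ with $\epsilon$. Hence $\mathbb ET_\epsilon\ge c\,\epsilon^{-(m+1)/2}$. ∎

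## VI. PRACTICAL CONSIDERATIONS

It remains to decide which of the two theorems applies to a given instance. The following result is proved in the Appendix.

**Theorem 3:** If $m\le3$, then $a(g)<1/2$ for every $g$. If $m\ge4$, then $a(g)>1/2$ whenever the $g_i$ are equal or their ratios are sufficiently close to one.

For $m\ge4$ both behaviors occur, since $a(g)\to0$ as $g\to(1,0,\dots,0)$.

As an example, take $\dot x=-x$ on $\mathcal D=[0,1]^d$, with time horizon $1$ and unsafe set $\{\sum x_i\le-1\}$. The robustness is $(1+e^{-1}\sum x_i)/\sqrt d$, so $m=d$ and the $g_i$ are equal. With small gain, SA needs about $\epsilon^{-3}$ simulations when $d=3$, up to logarithms. When $d=4$ it needs only $\Theta(\log(1/\epsilon))$.

The experiments of [1] search two-dimensional sets. In dimension at most three, rule (4) with small gain violates C6 on every instance satisfying A1–A3. The same holds in any dimension when the minimizer is interior. The convergence theorems of [1], which assume C6, do not apply to such runs. The best sample found still converges, but only at about the rate of uniform testing.

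The feedback is responsible for this slowness. The proof of the first bound in Lemma 5(a) works for every $m$, and also at temperature zero, where SA becomes Improving Hit-and-Run [14]. Summing the waiting times over the levels $v\approx0.9^j$ gives $\mathbb ET_\epsilon=O(\epsilon^{-(m+1)/2})$ for that algorithm. In the setting of Theorem 1, balancing acceptances and rejections therefore costs a factor of at least $\epsilon^{-(d-1)/2}$, up to logarithms.

## VII. CONCLUSIONS

For Hit-and-Run SA on a box, with small gain and a unique nondegenerate minimizer, the sign of $a-1/2$ decides whether the acceptance feedback cools. It also determines the cost of the search: up to constants when the feedback cools, and up to logarithms when it does not. Cooling requires at least four active bounds at the minimizer.

Our estimates concern a fixed instance as $\epsilon\to0$, and we have not tracked how $\gamma_0$ or the constants depend on the dimension. We have not treated the case $a=1/2$, large gains, minimizers on a discontinuity of $V$, or implementations that also adapt the step length.

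## VIII. APPENDIX

We prove Theorem 3. For $m\le1$ we have $a=0$. For $m=2$, $s=0$ with probability $1/2$ and $s<1$ almost surely, so $a<1/2$.

### A. The case $m=3$

We first show that equal $g_i$ maximize $a$. Fix $0<t<1$. The event $s>t$ says that $P-tN>0>tP-N$. Equivalently, the plane $(\xi')^\perp$ cuts the box $\prod_i[tg_i,g_i]$.

This box projects radially onto a convex hexagon on the unit sphere. By Crofton's formula [15], a uniform great circle meets a convex spherical polygon with probability equal to its perimeter divided by $2\pi$.

The hexagon has one side for each ordering $(i,j,l)$ of the indices, namely the projection of the edge $\{y_j=tg_j,\ y_l=g_l\}$. Put $p_i=g_i^2/\|g\|^2$. That side has length $\psi(u)$, where
$$u=\frac{p_i}{p_i+p_l+t^2p_j},\qquad\psi(\sin^2\theta)=\theta-\arctan(t\tan\theta).$$
Differentiation gives
$$\psi'(u)=\frac{1-t/(1-(1-t^2)u)}{2\sqrt{u(1-u)}}.$$
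The numerator is decreasing, and it is nonnegative for $u\le1/2$. Hence $\psi'(u)\ge\max(\psi'(\tilde u),0)$ whenever $u<\tilde u$ and $u+\tilde u\le1$. It follows that $\psi$ is concave and nondecreasing on $[0,1/2]$, and that
$$\psi(u)+\psi(\tilde u)\le2\psi\big((u+\tilde u)/2\big)\qquad(u+\tilde u\le1).$$

For the two sides with a given $j$,
$$u+\tilde u=\frac{1-p_j}{1-(1-t^2)p_j}\le1,$$
and this is concave in $p_j$. Two applications of Jensen's inequality now bound the perimeter by $6\psi(1/(2+t^2))$, with equality when the $g_i$ are equal. Thus $s$ is stochastically largest for equal $g_i$, and in that case
$$\Pr[s>t]=\frac3\pi\Big(\arctan\frac1{\sqrt{1+t^2}}-\arctan\frac t{\sqrt{1+t^2}}\Big).$$

It remains to bound one integral. With $y=\sqrt{1+t^2}$, differentiation verifies that
$$\mathbb E[s;\,s\le t]=\frac3\pi\Big(\frac{\operatorname{artanh}\frac1{\sqrt2}-\operatorname{artanh}\frac1{\sqrt2\,y}}{\sqrt2}+\operatorname{arsinh}t-\sqrt2\operatorname{artanh}\frac t{\sqrt2\,y}\Big).$$
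Also $\varphi(s)=2s(s-1-\log s)/(1-s)^2$. These formulas give the following upper bounds.

| Interval for $s$ | Probability | Conditional mean | $\varphi$ at that mean |
|---|---|---|---|
| $(0,0.1]$ | 0.0971 | 0.051 | 0.230 |
| $(0.1,0.2]$ | 0.0973 | 0.150 | 0.435 |
| $(0.2,0.4]$ | 0.1807 | 0.298 | 0.616 |
| $(0.4,0.6]$ | 0.1520 | 0.497 | 0.771 |
| $(0.6,1]$ | 0.2232 | 0.787 | 0.921 |

Since $\varphi$ is concave and increasing, Jensen's inequality on each interval gives $a\le0.4988<1/2$.

### B. The case $m\ge4$

Since $a$ is continuous and scale invariant, it suffices to treat equal $g_i$. Put
$$b=\frac{1-s}{1+s}=\frac{|\sum\xi_i|}{\sum|\xi_i|}.$$
Expanding (2) in powers of $b$ gives, for $0\le b\le1$,
$$1-\varphi(s)=\sum_{j\ge0}\frac{2b^{2j+1}}{(2j+1)(2j+3)}\le\frac{2b+b^3}3\le0.17+0.85b^2.$$
In the last inequality, the difference between the two sides is smallest near $b=0.614$, where it exceeds $0.003$.

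Let $Q=(\sum|\xi_i|)^2/\sum\xi_i^2\ge1$. Averaging over the signs of the $\xi_i$ gives $\mathbb Eb^2=\mathbb E[1/Q]$. The length and direction of a normal vector are independent, so the moments of $Q$ follow from those of $|\xi_1|$. With $\nu=2/\pi$,
$$\bar Q:=\mathbb EQ=1+(m-1)\nu,\qquad \operatorname{Var}Q=\frac{m-1}{m+2}\big(2-8\nu+8\nu^2+m(4\nu-6\nu^2)\big).$$
The identity
$$\frac1Q=\frac1{\bar Q}-\frac{Q-\bar Q}{\bar Q^2}+\frac{(Q-\bar Q)^2}{\bar Q^2Q}$$
and $Q\ge1$ give $\mathbb Eb^2\le1/\bar Q+\operatorname{Var}Q/\bar Q^2$.

For $m=4$ this bound is below $0.38$. For $m\ge5$ we have $\operatorname{Var}Q\le0.15+0.115m\le\bar Q/4$, so the bound is at most $1.25/\bar Q<0.36$. In both cases
$$1-a\le0.17+0.85\cdot0.38=0.493<\tfrac12.\qquad∎$$
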